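# Conditions for Exact Time-Varying Turnpikes in District Heating Networks with Saturating Producers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic operation of a district heating network (DHN) with constant mass flows leads to a singular linear-quadratic optimal control problem with input bounds and time-varying data. Rose, Gernandt, Faulwasser and Schiffer stated an exactness theorem for turnpikes of this problem that never saturate an input. We treat turnpikes that do saturate, assuming bounded measurable data and a positive definite Popov function. Far from the ends of the horizon, optimal solutions have exactly the turnpike's active set wherever that set is locally constant with a margin. If the optimality pencil has constant determinant, the turnpike is exact as soon as all producers simultaneously have a fixed reserve on recurring intervals of some fixed length. For uniformly unsaturated singular arcs, a constant determinant is necessary for exactness from all nearby initial states, so the earlier theorem needs this correction. Under saturation it is not necessary. For two-node networks with one producer and a definite state weight, we determine precisely when some price signal makes the turnpike exact.

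## I. Introduction

Heat demand and energy prices change over the day, so the best operation of a DHN is a time-varying regime. Optimal solutions on long horizons typically stay close to one such regime, the turnpike. The turnpike is *exact* if they coincide with it except on a set of times whose measure is bounded independently of the horizon. This property is useful in model predictive control, where a finite horizon has to reproduce long-run optimal operation.

For stationary optimal control problems (OCPs), Faulwasser and Bonvin [2] showed that turnpikes are exact if the only singular arc is a steady state. Rose et al. [1, Thm. 2] state a time-varying version for DHNs. They assume smooth data, a regular optimality pencil, strict dissipativity, reachability, and a turnpike input that is interior at all times. Arcs on which only some inputs are interior are left open there.

Finite-time arrival at singular arcs is classical in autonomous problems [3]–[5], and nonsmooth costs can also force exactness [6]. Other work gives approximate turnpikes. This includes semidefinite weights without input bounds [7], strongly convex stationary costs [8], periodic problems [9], [10], and steady inputs on the boundary of the constraint set [11].

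None of these results covers exactness for a turnpike along which producers switch off at high prices or run at capacity during demand peaks. We make three contributions on this question.

1. **Exactness under saturation (Theorem 1).** We assume bounded measurable data and a frequency inequality. Optimal solutions then inherit the nondegenerate bang, singular and partially singular arcs of the turnpike. If the pencil has constant determinant, recurring intervals of simultaneous reserve imply exactness, whatever happens between them. The singular arcs may have any order.
2. **A converse (Theorem 2).** Suppose that the pencil is regular, the reference is a uniformly interior singular arc, and all nearby initial states are allowed. Then the frequency inequality and the constant determinant are both necessary for exactness. In particular, [1, Thm. 2] is false as stated.
3. **Exactness caused by saturation (Theorem 3).** For one producer and a definite state weight, a sign condition on an impulse response rules out exactness from open sets of initial states, for all data. For two nodes this condition is sharp. When it fails, a periodic price produces an exact turnpike although the determinant is not constant.

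The proofs use the monotonicity of Hamiltonian systems [12], the local energy method for free boundaries [13], and cheap-control asymptotics [14].

*Notation.* We write $\mu$ for Lebesgue measure, $\partial=d/dt$, and $H^k$ for the Sobolev spaces on $\mathbb R$. Positive constants $c,C$ may change from line to line. Statements about inputs and switching functions hold almost everywhere.

## II. Preliminaries and Problem Statement

### A. Optimal control formulation

As in [1], we consider

$$
\begin{aligned}
\min_u\ &\int_0^T\ell(t,x,u)\,dt,\qquad \ell=\tfrac12x^\top Qx+u^\top Sx+x^\top r(t)+u^\top p(t),\\
&\dot x=Ax+Bu+Ed(t),\qquad x(0)=x_0\in\mathcal X_0,\qquad u(t)\in\mathcal U .
\end{aligned}\tag{OCP}
$$

Here $Q=Q^\top$, the set $\mathcal X_0\subset\mathbb R^n$ is compact, and $\mathcal U=\prod_{i=1}^m[u_{\min,i},u_{\max,i}]$ has nonempty interior. The state collects the temperatures and the input collects the injected heat flows.

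In a DHN, $-A$ is the flow Laplacian of a connected, mass-conserving network plus a positive diagonal loss matrix. Thus $A$ is irreducible with nonnegative off-diagonal entries, and $A+A^\top\prec0$. The columns of $B$ are distinct unit vectors. Theorems 1 and 2 do not need this structure.

**Assumption 1.** $A$ is Hurwitz, and $d,r,p$ are measurable and bounded on $[0,\infty)$.

Optimal pairs $z_T^\star=(x_T^\star,u_T^\star)$ exist by weak* compactness. We do not assume that they are unique.

### B. Recap – Extremals and singular arcs

An *extremal* on an interval is a triple $e=(x,\lambda,u)$ that satisfies the state equation and

$$
\dot\lambda=-Qx-A^\top\lambda-S^\top u-r,\qquad u\in\operatorname*{argmin}_{w\in\mathcal U}w^\top s,\qquad s=Sx+B^\top\lambda+p .
$$

Optimal solutions are extremals with $\lambda(T)=0$. By Assumption 1 they are bounded uniformly in $T$ and $x_0$.

A uniformly bounded sequence of extremals has a subsequence along which $(x,\lambda)$ converges locally uniformly and $u$ converges weakly*. The limit is an extremal, because the minimum condition means that $u^\top s-\min_{w\in\mathcal U}w^\top s$ has integral zero on compact intervals. Letting $T\to\infty$ therefore gives a bounded extremal on $[0,\infty)$ from every initial state.

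The *deviation* of two extremals consists of their differences $\xi=(\delta x,\delta\lambda)$, $v=\delta u$ and $\sigma=\delta s$. It satisfies

$$
\dot\xi=\mathcal A\xi+\mathcal Bv,\qquad \sigma=\mathcal C\xi, \tag{1}
$$

and $\sigma_iv_i\le0$ for each $i$, where

$$
\mathcal A=\begin{bmatrix}A&0\\-Q&-A^\top\end{bmatrix},\qquad 
\mathcal B=\begin{bmatrix}B\\-S^\top\end{bmatrix},\qquad 
\mathcal C=\begin{bmatrix}S&B^\top\end{bmatrix}.
$$

With $G(\zeta)=(\zeta I-A)^{-1}B$, the transfer function of (1) is the Popov function

$$
\Pi(\zeta)=G(-\zeta)^\top QG(\zeta)+SG(\zeta)+G(-\zeta)^\top S^\top .
$$

The optimality pencil of [1] has the even determinant

$$
\Delta(\zeta)=\det\begin{bmatrix}\zeta I-\mathcal A&-\mathcal B\\-\mathcal C&0\end{bmatrix}=(-1)^m\det(\zeta I-\mathcal A)\det\Pi(\zeta). \tag{2}
$$

The pencil is *regular* if $\Delta\not\equiv0$.

**Assumption 2.** $\Pi(i\omega)\succ0$ for all $\omega\in\mathbb R$.

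This allows indefinite $Q$. It implies that $B$ is injective, since $Bv=0$ gives $v^*\Pi(i\omega)v=0$.

For $\mathcal I\subseteq\{1,\dots,m\}$, a subscript $\mathcal I$ means that only the inputs and outputs of (1) with indices in $\mathcal I$ are kept. Under Assumption 2 we have $\Pi_{\mathcal I}(i\omega)\succ0$, so every such subpencil is regular.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $\mathcal I\ne\emptyset$. Let $L_{\mathcal I}$ be the polynomial part of $\Pi_{\mathcal I}^{-1}$. There are a matrix $F_{\mathcal I}$ and a subspace $\mathcal V_{\mathcal I}$ of dimension $\deg\Delta_{\mathcal I}$ such that every solution of (1) with $v_j=0$ for $j\notin\mathcal I$ satisfies*

$$
v_{\mathcal I}=F_{\mathcal I}\xi+L_{\mathcal I}(\partial)\sigma_{\mathcal I}
$$

*in distributions, and $\xi\in\mathcal V_{\mathcal I}$ on every interval where $\sigma_{\mathcal I}=0$.*

*Proof.* In real Weierstraß coordinates [15] for $(\xi,v_{\mathcal I})$, the system reads

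$$
\dot\chi_1=J\chi_1+G_1\sigma_{\mathcal I},\qquad N_0\dot\chi_2=\chi_2+G_2\sigma_{\mathcal I},
$$

with $N_0$ nilpotent and $\dim\chi_1=\deg\Delta_{\mathcal I}$. The vector $(\chi_1,N_0\chi_2)$ is a linear function of $\xi$ alone, and $\chi_2=-\sum_jN_0^jG_2\partial^j\sigma_{\mathcal I}$. Since $\chi_1$ contributes a strictly proper term to $\Pi_{\mathcal I}^{-1}$, transforming back gives both claims. ∎

We set $\mathcal V_\emptyset=\mathbb R^{2n}$.

### C. Turnpikes and dissipativity

For an admissible pair $\bar z$ on $[0,\infty)$, let

$$
\Theta_T(\varepsilon)=\{t\in[0,T]:|z_T^\star(t)-\bar z(t)|>\varepsilon\}.
$$

**Definition 1** ([1]). The OCP has a *turnpike* at $\bar z$ if for each $\varepsilon>0$ there is $\nu(\varepsilon)<\infty$ with $\mu(\Theta_T(\varepsilon))\le\nu(\varepsilon)$ for all $T$, all $x_0\in\mathcal X_0$ and all optimal pairs. The turnpike is *exact* if this also holds for $\varepsilon=0$.

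In [1], the OCP is *strictly dissipative* at $\bar z$ if there are $\mathcal S\ge0$ and $\alpha\in\mathcal K$ such that all optimal pairs satisfy

$$
\mathcal S(T,x_T^\star(T))-\mathcal S(0,x_0)\le\int_0^T\big[\ell(t,z_T^\star)-\ell(t,\bar z)-\alpha(|z_T^\star-\bar z|)\big]dt. \tag{3}
$$

The pair $\bar z$ is *exponentially reachable* if admissible pairs starting in $\mathcal X_0$ can approach it with a uniform exponential bound. We read the integrability requirements on $[0,\infty)$ in [1] locally.

## III. Main Results

### A. Exact turnpikes with saturating inputs

We replace permanent interiority by a local notion.

**Definition 2 (Windows).** Let $h\in(0,1]$. An extremal $\bar e$ has an *$(\mathcal I,h)$-window at $t_0$* if it is defined on $[t_0-h,t_0+h]$ and satisfies there

$$
u_{\min,i}+h\le\bar u_i\le u_{\max,i}-h\quad(i\in\mathcal I),\qquad |\bar s_j|\ge h\quad(j\notin\mathcal I).
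$$

The window is *full* if $\mathcal I=\{1,\dots,m\}$. Let $\mathcal R_h$ be the set of centers of $(\mathcal I,h)$-windows, with $\mathcal I$ arbitrary. Windows *recur* if, for some $h$ and $\Lambda$, every interval of length $\Lambda$ in $[0,\infty)$ meets $\mathcal R_h$. Recurrence of full windows is defined in the same way.

For a periodic extremal, one window per period suffices. We say that another extremal *follows the arc $\mathcal I$* of $\bar e$ wherever

$$
\begin{gathered}
s_i=0\ \text{ and }\ u_{\min,i}<u_i<u_{\max,i}\quad(i\in\mathcal I),\qquad u_j=\bar u_j\quad(j\notin\mathcal I),\\
\xi\in\mathcal V_{\mathcal I},\qquad v_{\mathcal I}=F_{\mathcal I}\xi .
\end{gathered}\tag{4}
$$

**Theorem 1 (Exactness under saturation).** *Let Assumptions 1 and 2 hold, and let $\bar e$ be any bounded extremal on $[0,\infty)$. Let $\xi$ be the deviation of an optimal solution from $\bar e$, and put $\vartheta(t)=\min\{t,T-t\}$. The following statements hold with constants independent of $T$, of $x_0\in\mathcal X_0$ and of the optimal solution.*

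*(i) We have $|\xi(t)|\le C(1+\vartheta(t))^{-c}$. For each $h$ there is $\tau(h)$ such that (4) holds on $[t_0-h/2,t_0+h/2]$ whenever $\bar e$ has an $(\mathcal I,h)$-window at $t_0$ and $\vartheta(t_0)\ge\tau(h)$.*

*(ii) If $\Delta$ is constant and full windows recur, there is $\tau$ such that*

$$
z_T^\star=\bar z\quad\text{on }[\tau,T-\tau].
$$

*In particular, the turnpike is exact.*

*(iii) If windows recur, then $|\xi(t)|\le Ce^{-c\vartheta(t)}$. Suppose moreover that, for some $\alpha>0$,*

$$
\mu([t,t+1]\setminus\mathcal R_h)\le Ch^\alpha\qquad(t\ge0,\ 0<h\le1). \tag{5}
$$

*Then (4), with $\mathcal I$ the set of interior components of $\bar u(t)$, holds outside a set of times of bounded measure. The OCP has a turnpike at $\bar z$ with $\nu(\varepsilon)\le C(1+|\log\varepsilon|)$.*

*Proof.* We use Lemmas 1 and 2 of the Appendix.

(i) The decay estimate is Lemma 1(b). For large $\tau(h)$ it gives the smallness required by Lemma 2, which yields (4).

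(ii) For a full window, $\mathcal V_{\mathcal I}=\{0\}$. Put $\tau=\tau(h)+\Lambda$ and let $T\ge2\tau$. By (i), $\xi$ vanishes at some $t_1\le\tau$ and at some $t_2\ge T-\tau$. By Lemma 1(b) it vanishes on $[t_1,t_2]$. There $Bv=0$, so $v=0$.

(iii) Choose window centers $t_j$ with $2\le t_{j+1}-t_j\le\Lambda+2$, and keep those with $\vartheta(t_j)\ge\tau(h)$. By (4), $\dot\xi=\mathcal A_j\xi$ for $|t-t_j|<h/2$, where $\mathcal A_j$ belongs to a finite set of matrices. Fix a smooth function $\phi$ of integral one supported in $(-h/2,h/2)$. Then

$$
\xi(t_j)=\int\Phi_j(t)\xi(t)\,dt,\qquad \Phi_j(t)=\phi(t-t_j)e^{-\mathcal A_j(t-t_j)} .
$$

Let $k$ be the integer of Lemma 1. The $\Phi_j$ have disjoint supports and uniformly bounded $H^k$ norms. By duality, $\sum_j|\int\Phi_jf|^2\le C\|f\|_{H^{-k}}^2$. Lemma 1(a) on $[t_{j_1},t_{j_2}]$ therefore gives

$$
\sum_{j_1<j<j_2}|\xi(t_j)|^2\le C\big(|\xi(t_{j_1})|^2+|\xi(t_{j_2})|^2\big).
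$$

We apply the standard hole-filling argument. The sums $\Sigma_l=\sum_{|j-j_0|\le l}|\xi(t_j)|^2$ are uniformly bounded and satisfy $\Sigma_{l-1}\le\frac{C}{C+1}\Sigma_l$. This can be iterated at least $c\vartheta(t_{j_0})-C$ times, so $|\xi(t_{j_0})|\le Ce^{-c\vartheta(t_{j_0})}$. Lemma 1(b) extends the bound, with a smaller $c$, to the times between the centers.

Now assume (5), and put $h_l=C'e^{-cl/N}$ with $N$ from Lemma 2 and $C'$ large. For large $l$, Lemma 2 applies at every $t\in\mathcal R_{h_l}$ with $l\le\vartheta(t)\le l+1$. The remaining times have total measure at most $C+C\sum_lh_l^\alpha<\infty$. Where (4) holds, $|z_T^\star-\bar z|\le C|\xi|\le Ce^{-c\vartheta}$. This gives the bound on $\nu$. ∎

If the data have period $P$, then $\bar e$ can be chosen periodic. Indeed, Lemma 1(b) shows that the translates $(\bar x,\bar\lambda)(\cdot+lP)$ form a Cauchy sequence.

Condition (5) holds, for example, if $\bar e$ is periodic, $\bar u$ and $\bar s$ are analytic up to the endpoints on finitely many arcs per period, and no input rests at a bound throughout an arc on which its switching function vanishes identically. This follows because the zeros of the margins then have finite order.

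The window hypothesis in (ii) cannot simply be deleted. For sufficiently high prices $u_T^\star\equiv u_{\min}$, and states starting at different points never meet. The hypothesis can, however, be checked from the data. For constant $\Delta$ and smooth data, the state and costate equations with $s=0$ have a single solution $e^{\rm s}$, given in closed form in [1, Prop. 1].

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\Delta$ be constant, and fix $h\in(0,1]$ and $R>0$. There is $\Lambda_0$, depending on $d,r,p$ only through their bounds, with the following property. Suppose that there are times $t_j\to\infty$ with bounded gaps such that, on each $[t_j-\Lambda_0,t_j+\Lambda_0]$, the data are smooth, $|e^{\rm s}|\le R$, and $u^{\rm s}$ lies in $\mathcal U$ at distance at least $h$ from its boundary. Then the OCP has an exact turnpike.*

*Proof.* Let $\bar e$ be a limit of optimal solutions. On the given intervals $e^{\rm s}$ is an extremal with a full window at $t_j$. For large $\Lambda_0$, Lemmas 1 and 2 give $\bar e=e^{\rm s}$ on $[t_j-h/2,t_j+h/2]$. Hence full windows of $\bar e$ recur, and Theorem 1(ii) applies. ∎

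### B. A converse result for unsaturated turnpikes

We next show that both algebraic hypotheses of Theorem 1(ii) are needed when the reference does not saturate.

**Theorem 2.** *Let Assumption 1 hold and let the pencil be regular. Let $\bar e$ be a bounded extremal on $[0,\infty)$ whose input keeps a distance $h>0$ from $\partial\mathcal U$. Let $\mathcal X_0$ be a neighborhood of $\bar x(0)$.*

*(i) The OCP has a turnpike at $\bar z$ if and only if Assumption 2 holds. In that case it is strictly dissipative at $\bar z$, and $\bar z$ is exponentially reachable.*

*(ii) Under Assumption 2, this turnpike is exact if $\Delta$ is constant. Otherwise the OCP has no exact turnpike at any trajectory.*

*Proof.* *Step 1: Sufficiency.* Under Assumption 2, Theorem 1 gives $|z_T^\star-\bar z|\le Ce^{-c\vartheta}$, and it gives exactness if $\Delta$ is constant. With $\alpha$ the identity, the integrand in (3) has modulus at most $C'e^{-c\vartheta}$. Hence (3) holds with $\mathcal S(t,x)=C'\max\{2/c-t,0\}$. The input $\bar u$ gives exponential reachability, since $A$ is Hurwitz.

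*Step 2: A turnpike forces $\Pi(i\omega)\succeq0$.* Let $\mathcal J_T$ be the quadratic part of the cost as a function of the input. It is a bounded form on $L^2(0,T)$, uniformly in $T$. Take $w=\operatorname{Re}(v_0e^{i\omega t})$ with $\omega\ne0$ and $|v_0|\le h/2$. Let $w_T$ equal $w$ outside $\Theta_T(h/2)$ and zero on it. Both inputs $u_T^\star\pm w_T$ are admissible, so

$$
0\le\mathcal J_T(w_T)=\mathcal J_T(w)+O(\sqrt T)=\tfrac T4\,v_0^*\Pi(i\omega)v_0+O(\sqrt T).
$$

Thus $\Pi(i\omega)\succeq0$, also at $\omega=0$ by continuity. We assume this from now on. Together with regularity, it implies that $B$ is injective.

*Step 3: The initial state determines a bounded extremal.* By spectral factorization [16], $\Pi(\zeta)=V(-\zeta)^\top V(\zeta)$, where $V$ is real rational, square, stable and strictly proper, with $\det V\not\equiv0$. Let $\mathsf V$ be the associated causal convolution.

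Consider two bounded extremals on $[0,\infty)$ with the same initial state, and extend $v$ by zero to $t<0$. Then $\sigma=\mathsf V^*y$ on $[0,\infty)$, where $y=\mathsf Vv$. For $\chi(t)=e^{-\epsilon t}$ with small $\epsilon>0$, the exponential decay of the kernel gives $|\mathsf V(\chi v)-\chi y|\le C\epsilon\chi$. Therefore

$$
0\ge\int_0^\infty\chi\,\sigma^\top v=\int_0^\infty y^\top\mathsf V(\chi v)\ge\int_0^\infty\chi|y|^2-C\sqrt\epsilon\Big(\int_0^\infty\chi|y|^2\Big)^{1/2}.
$$

Letting $\epsilon\to0$ gives $y=0$, and taking Laplace transforms gives $v=0$. By compactness, optimal states from any $x_0$ thus converge locally uniformly, as $T\to\infty$, to the state of the unique bounded extremal from $x_0$.

*Step 4: Roots of $\Delta$.* If $\Delta$ is not constant, it has a root $\zeta_0$ with $\operatorname{Re}\zeta_0\le0$, because it is even. For any such root, let $(\hat x,\hat\lambda,\hat v)\neq0$ be a null vector of the pencil. If $\hat x=0$, then $\hat v=0$ and $(\zeta_0I+A^\top)\hat\lambda=0$, which is impossible.

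Scale the vector so that it is small and $\operatorname{Re}\hat x\ne0$. Since $\bar s=0$,

$$
\bar e+\operatorname{Re}\big(e^{\zeta_0t}(\hat x,\hat\lambda,\hat v)\big)
$$

is a bounded extremal starting in $\mathcal X_0$. Its state differs from $\bar x$ almost everywhere. By Step 3 and Fatou's lemma, optimal states from $\bar x(0)$ and from $\bar x(0)+\operatorname{Re}\hat x$ differ on sets whose measure tends to infinity. So no trajectory is an exact turnpike.

If $\operatorname{Re}\zeta_0=0$, the state deviation exceeds some $\varepsilon>0$ on a set of infinite measure. The same argument then excludes a turnpike at $\bar z$. By (2) and Step 2, a turnpike therefore implies Assumption 2. ∎

The following class of weights is typical for DHNs.

**Assumption 3 (Definite state weight).** $B$ is injective, and $S=B^\top Z$ for some $Z=Z^\top\succeq0$ with $\tilde Q:=Q-A^\top Z-ZA\succ0$.

For a DHN with $Q\succ0$, this covers $S=0$ and the choice $S=B^\top$ of [1, Sec. IV]. Under Assumption 3,

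$$
\Pi(\zeta)=G(-\zeta)^\top\tilde QG(\zeta)=-\zeta^{-2}B^\top\tilde QB+O(|\zeta|^{-3}).
$$

Hence Assumption 2 holds, and (2) gives

$$
\deg\Delta=2(n-m). \tag{6}
$$

Now let $m<n$. Choose constant $d,r$ and a constant interior input $\bar u$, with steady state $\bar x$ and steady costate $\bar\lambda$. Set $p=-S\bar x-B^\top\bar\lambda$, and let $\mathcal X_0$ be a ball around $\bar x$. By Theorem 2, all hypotheses of [1, Thm. 2] hold and its conclusion fails.

The gap is in Step 1 of the proof in [1]. Regularity makes a singular arc unique *for each consistent initial value*, but these values form an affine space of dimension $\deg\Delta$.

### C. Exactness caused by saturation

Consider a DHN with $n\ge2$ vertices and one producer, located at vertex 1, under Assumption 3. By (6), $\Delta$ is not constant. Define

$$
g(t)=-\mathcal Ce^{\mathcal At}\mathcal B .
$$

Since $\Pi$ is even, $g$ is odd, and $g'(0)=B^\top\tilde QB>0$.

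**Theorem 3.** *Consider such a single-producer DHN.*

*(i) If $g>0$ on $(0,\infty)$ and $\mathcal X_0$ has an interior point, then no bounded measurable data $d,r,p$ give an exact turnpike.*

*(ii) If $n=2$ and $g$ has a positive zero, then for all constant $d,r$ there is a periodic, piecewise Lipschitz price $p$ for which the OCP has an exact turnpike for every compact $\mathcal X_0$.*

*Proof.* For the deviation of two extremals, put $\tilde\lambda=\delta\lambda+Z\delta x$ and $H=\tilde\lambda^\top\delta x$. Then

$$
\dot{\tilde\lambda}=-\tilde Q\delta x-A^\top\tilde\lambda,\qquad \sigma=\tilde\lambda_1,\qquad \dot H=-\delta x^\top\tilde Q\delta x+\sigma v\le-c|\delta x|^2. \tag{7}
$$

(i) Let $\pi>0$ be a left Perron eigenvector of $A$. Take two optimal solutions with the same horizon and with $\delta x(0)\ne0$, $\pi^\top\delta x(0)=0$. It suffices to show that their states never meet.

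Suppose that $t_1$ is the first zero of $\delta x$. Then $H(t_1)=0$ and $H(T)=\delta x(T)^\top Z\delta x(T)\ge0$. By (7), $\delta x=0$ on $[t_1,T]$, and hence $\tilde\lambda=0$ there. Consequently

$$
\sigma(t)=-\int_t^{t_1}g(t'-t)v(t')\,dt'\qquad(t\le t_1). \tag{8}
$$

For $t<t_1$ near $t_1$, both $|\tilde\lambda(t)|$ and $|\delta x_i(t)|$, $i\ge2$, are at most $C\int_t^{t_1}|\delta x|$. If $\sigma(t)=0$, then

$$
c\int_t^{t_1}|\delta x|^2\le H(t)=\sum_{i\ge2}\tilde\lambda_i(t)\,\delta x_i(t)\le C(t_1-t)\int_t^{t_1}|\delta x|^2 .
$$

This is impossible for $t$ close to $t_1$. So $\sigma$ has a fixed sign just before $t_1$, say positive.

Let $(t_0,t_1)\subseteq(0,t_1)$ be the maximal interval on which $\sigma>0$. There $v\le0$ and $v\not\equiv0$. Since $g>0$, (8) gives $\sigma(t_0)>0$, so $t_0=0$. But then

$$
\pi^\top\delta x(0)=-\int_0^{t_1}\pi^\top e^{-At}Bv\,dt>0,
$$

a contradiction.

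(ii) Rescale so that $\mathcal U$ has length 2. The eigenvalues $-a_1,-a_2$ of $A$ are real and distinct, so $g$ is a combination of $\sinh a_1t$ and $\sinh a_2t$. The ratio of these two functions has nonvanishing derivative for $t>0$. Hence the positive zero $t_*$ of $g$ is unique and simple.

Put $t_1=t_*/2$ and fix a small $\beta_0>0$. The function $\psi(t)=g(t)+2\beta_0g(t-t_1)$ has a zero $t_2$ near $t_*$, with $\psi'(t_2)<0$ and $g(t_2-t_1)>0$. Put $t_+=t_2+1$.

*Step 1: A family of deviations.* For small $a\ne0$ with sign $\varsigma$, and for $\beta,\gamma>0$, put $t_3=t_2+\gamma|a|$. Solve (1) on $[-1,t_3]$ with $\xi(-1)=0$ and

$$
v=\begin{cases}-\varsigma&\text{on }(-|a|,0)\text{ and on }(t_2,t_3),\\-2\varsigma&\text{between }t_1\text{ and }t_1-\beta a,\\0&\text{elsewhere.}\end{cases}
$$

Then $\sigma(t)=-\int_{-1}^tg(t-t')v(t')\,dt'$. For $j=0,1$ we obtain

$$
\frac{\sigma^{(j)}(t_3)}a=\int_0^1\Big[g^{(j)}(t_3+|a|\theta)+2\beta g^{(j)}(t_3-t_1+\beta a\theta)+\gamma g^{(j)}(\gamma|a|\theta)\Big]d\theta .
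$$

For each fixed $\varsigma$, the right-hand sides are smooth in $(|a|,\beta,\gamma)$. At $a=0$ they vanish for $\beta=\beta_0$ and $\gamma=\gamma_0:=-\psi'(t_2)/g'(0)>0$. Their Jacobian in $(\beta,\gamma)$ is triangular there, with diagonal entries $2g(t_2-t_1)$ and $g'(0)$.

The implicit function theorem gives $(\beta(a),\gamma(a))\to(\beta_0,\gamma_0)$, smooth up to $a=0$ from each side, such that $\sigma(t_3)=\dot\sigma(t_3)=0$. Since

$$
\ddot\sigma=\mathcal C\mathcal A^2\xi-g'(0)v, \tag{9}
$$

the input $v=\mathcal C\mathcal A^2\xi/g'(0)$ keeps $\sigma=0$ on $[t_3,t_+]$. Denote the resulting solution by $(\xi_a,v_a,\sigma_a)$, and let it be zero for $a=0$.

We have $\xi_a,\dot\sigma_a=O(a)$ uniformly. Moreover $\varsigma\sigma_a>0$ on $(-|a|,0)$, and also on $(t_2,t_3)$ by (9).

*Step 2: The price.* On $[-1,0]\cup[t_2,t_+]$, let $\bar u$ be the midpoint of $\mathcal U$ and let $\bar s=0$. Put $\bar u=u_{\max}$ on $(0,t_1)$ and $\bar u=u_{\min}$ on $(t_1,t_2)$. Near $t_1$, define $\bar s$ by

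$$
\bar s(t_a)=-\sigma_a(t_a),\qquad t_a:=t_1-\beta(a)a .
$$

The maps $a\mapsto t_a$ and $a\mapsto\sigma_a(t_a)$ are $C^1$, with derivatives $-\beta_0$ and $g(t_1)$ at zero. So $\bar s$ is well defined and $C^1$ near $t_1$, with $\bar s(t_1)=0$ and $\bar s'(t_1)=g(t_1)/\beta_0>0$. Restrict it to a small closed neighborhood of $t_1$ on which $\bar s'>0$, and extend it continuously by constants to $(0,t_2)$.

Reflect $(\bar u,\bar s)$ about $t=-1$ to obtain functions on $[t_-,t_+]$, where $t_-=-2-t_+$, and extend them periodically. Let $\bar x,\bar\lambda$ be the periodic state and costate generated by $\bar u$, and set

$$
p=\bar s-S\bar x-B^\top\bar\lambda .
$$

Then $\bar e$ is a periodic extremal with full windows at $t_\pm$.

For small $a$, the function $\bar s+\sigma_a$ is negative on $(0,t_a)$ and positive on $(t_a,t_2)$. Together with the signs from Step 1, this shows that $\bar e+(\xi_a,v_a)$ is an extremal on $[-1,t_+]$.

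*Step 3: Boundary values.* As $a\to0$, the measures $a^{-1}v_a\,dt$ have the same weak limit from both sides. Hence $\xi_a(t_+)/a$ converges. On $(0,t_1)$ we have $\delta x/a\to-e^{At}B$, so (7) gives

$$
\tilde\lambda_2(t_+)\,\delta x_2(t_+)=H(t_+)\le-ca^2 .
$$

The limit of $\delta x_2(t_+)/a$ is therefore nonzero. By continuity, $\delta x_2(t_+)$ takes every sufficiently small value.

Now solve (1) backward from $\xi(-1)=0$ with the input $v_a(-2-t)$. Since $g$ is odd, the output is $\sigma_a(-2-t)$. This gives extremals on $[t_-,-1]$ with $H(t_-)\ge ca^2$, and $\delta x_2(t_-)$ again takes every small value.

Joining the two families gives extremals on $[t_-,t_+]$ with $\xi(-1)=0$, $\sigma(t_\pm)=0$, and arbitrary small values $\delta x_2(t_\pm)$.

*Step 4: Exactness.* Consider an optimal solution on a period translate of $[t_-,t_+]$ far from $0$ and $T$. By Theorem 1(i), its deviation from $\bar e$ is small and has $\sigma=0$ at both ends. Compare it with the extremal of Step 3 that has the same $x_2$ at both ends. For this pair $H=0$ at both ends, so the states coincide by (7).

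Thus $x_T^\star=\bar x$ at the center of every such period. Applying (7) to the deviation from $\bar e$ between the first and last of these centers gives $x_T^\star=\bar x$ there, and hence $u_T^\star=\bar u$. ∎

## IV. Examples

**Ring networks.** Consider a directed ring of any size with any nonempty set of producers. Let $S=0$ and $Q=\Gamma^\top\Gamma$, where $\Gamma x$ lists the return temperatures, that is, the temperature immediately upstream of each producer.

Suppose that $(\zeta I-A)x=Bv$ and $\Gamma x=0$. If $x_j=0$ and vertex $j$ is not a producer, row $j$ shows that $x$ also vanishes at the upstream neighbor. Hence $x=0$ and $v=0$, for every $\zeta\in\mathbb C$. The polynomial $\det(\zeta I-A)\det(\Gamma G(\zeta))$ is therefore a nonzero constant.

It follows that Assumption 2 holds and $\Delta$ is constant. By Theorem 1(ii), a bounded periodic extremal is an exact turnpike as soon as all producers have a positive reserve on one common interval per period.

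**A two-node network.** Let

$$
A=\begin{bmatrix}-2&1\\1&-2\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad E=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\begin{bmatrix}1&0\\0&q\end{bmatrix},\quad S=0,\quad q>0 .
$$

Then

$$
\Pi(\zeta)=\frac{4+q-\zeta^2}{(1-\zeta^2)(9-\zeta^2)},\qquad\Delta(\zeta)=\zeta^2-4-q,\qquad g(t)=\sinh t+\frac{5-q}6\sinh^3t .
$$

By Theorem 2, a uniformly interior singular arc is never an exact turnpike from a neighborhood of its initial state. For $q=5$, for instance, one may add to it any small multiple of

$$
\delta x=e^{-3t}(-1,1)^\top,\qquad\delta\lambda=e^{-3t}(0,1)^\top,\qquad v=0 .
$$

This gives a second singular arc that approaches the first without meeting it.

Now allow saturation, and let $\mathcal X_0$ have an interior point. By Theorem 3, some bounded data give an exact turnpike **if and only if $q>5$**.

## V. Conclusions and Outlook

Under a frequency inequality, optimal DHN operation inherits the nondegenerate arcs of a time-varying turnpike, including partially saturated ones. If the optimality pencil has constant determinant, recurring intervals of simultaneous reserve make the turnpike exact. The determinant condition is necessary in the unsaturated setting of Theorem 2, but saturation can produce exactness without it.

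For saturating turnpikes with nonconstant determinant, we have decided whether some data give exactness only in the cases of Theorem 3. The remaining cases are open, as is the extension to variable mass flows.

## Appendix

Assumptions 1 and 2 hold throughout.

**Lemma 1 (Comparison of extremals).** *There is an integer $k\ge0$ with the following properties. Let $\xi$ be the deviation of two extremals on $[t_1,t_2]$, and put*

$$
\beta=|\xi(t_1)|+|\xi(t_2)|,\qquad\vartheta(t)=\min\{t-t_1,t_2-t\}.
$$

*(a) There is a function $\xi^0$ on $\mathbb R$, with Lipschitz constant at most $C$, such that $\|\xi^0\|_{H^{-k}}\le C\beta$ and $|\xi-\xi^0|\le C\beta e^{-c\vartheta}$ on $[t_1,t_2]$.*

*(b) If $\beta\le R$, then $|\xi(t)|\le C_R\beta^{1/(k+2)}$ and $|\xi(t)|\le C_R(1+\vartheta(t))^{-c}$ on $[t_1,t_2]$.*

*The constants depend neither on the interval nor on $d,r,p$.*

*Proof.* (a) Let $X$ solve $A^\top X+XA+Q=0$. Put $Y=S+B^\top X$ and $\eta=\delta\lambda-X\delta x$. Then

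$$
\dot\eta=-A^\top\eta-Y^\top v,\qquad\sigma=Y\delta x+B^\top\eta .
$$

Let $v^0=v\mathbf 1_{[t_1,t_2]}$, and let $\xi^0$ be the bounded solution of (1) on $\mathbb R$ with input $v^0$. In the coordinates $(\delta x,\eta)$ it is

$$
x^0(t)=\int_{-\infty}^te^{A(t-t')}Bv^0(t')\,dt',\qquad\eta^0(t)=\int_t^\infty e^{A^\top(t'-t)}Y^\top v^0(t')\,dt' .
$$

It is uniformly Lipschitz because $\mathcal U$ is bounded. On $[t_1,t_2]$,

$$
\delta x=x^0+e^{A(t-t_1)}\delta x(t_1),\qquad\eta=\eta^0+e^{A^\top(t_2-t)}\eta(t_2).
$$

This proves the bound on $\xi-\xi^0$ and shows that $|\xi^0(t_1)|+|\xi^0(t_2)|\le C\beta$. By Parseval's identity,

$$
0\ge\int_{t_1}^{t_2}\sigma^\top v\,dt=\frac1{2\pi}\int_{\mathbb R}(\widehat{v^0})^*\,\Pi(i\omega)\,\widehat{v^0}\,d\omega+\eta^0(t_1)^\top\delta x(t_1)+\eta(t_2)^\top x^0(t_2).
$$

Since $\Pi^{-1}$ is rational without imaginary poles, $\Pi(i\omega)\succeq c(1+\omega^2)^{-k}I$ for some $k$. Hence $\|v^0\|_{H^{-k}}\le C\beta$. The multiplier $(i\omega I-\mathcal A)^{-1}\mathcal B$ is bounded, so the same estimate holds for $\xi^0$.

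(b) The mollification $\xi^\epsilon$ of $\xi^0$ at scale $\epsilon\le1$ satisfies

$$
\|\xi^0-\xi^\epsilon\|_\infty\le C\epsilon,\qquad\|\xi^\epsilon\|_{H^1}\le C\epsilon^{-k-1}\beta .
$$

If $\beta=0$, then $\xi=0$ by (a). Otherwise the choice $\epsilon=(\beta/R)^{1/(k+2)}$ proves the first estimate.

For the second, let $l=\vartheta(t)\ge1$. Each of $[t-l/2,t]$ and $[t,t+l/2]$ contains a point where

$$
|\xi|\le C_R\big(\epsilon+\epsilon^{-k-1}l^{-1/2}+e^{-cl/2}\big).
$$

Take $\epsilon=l^{-1/(2k+4)}$ and apply the first estimate between these two points. ∎

**Lemma 2 (Exact capture in a window).** *There are $c_*>0$ and $N\ge1$ with the following property. Suppose that $\bar e$ has an $(\mathcal I,h)$-window at $t_0$, and that the deviation of another extremal from $\bar e$ satisfies $|\xi|\le c_*h^N$ on $[t_0-h,t_0+h]$. Then (4) holds on $[t_0-h/2,t_0+h/2]$.*

*Proof.* There are finitely many sets $\mathcal I$, so we fix one. We shift $t_0$ to $0$.

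*Step 1: Reduction.* For $j\notin\mathcal I$ and small $c_*$ we have $|\sigma_j|<h$, so $v_j=0$. This settles the case $\mathcal I=\emptyset$. For $i\in\mathcal I$ we have $\bar s_i=0$, so $\sigma_i=s_i$ and $\sigma_iv_i\le-h|\sigma_i|$.

We now keep only the components in $\mathcal I$. It suffices to prove that $\sigma=0$ on $[-h/2,h/2]$. Proposition 1 then gives (4), since $|F_{\mathcal I}\xi|<h$.

*Step 2: A normal form.* The smallest eigenvalue of $\Pi_{\mathcal I}(i\omega)^{-1}$ tends to infinity with $|\omega|$. For large $c_0$, the polynomial matrix $L=L_{\mathcal I}+c_0I$ therefore satisfies $L(i\omega)\succ0$ for all $\omega$, and $L^{-1}$ is strictly proper. Also $L(-\zeta)^\top=L(\zeta)$. Put

$$
w:=L(\partial)\sigma=v-F_{\mathcal I}\xi+c_0\sigma .
$$

For small $c_*$ we have $|w|\le C$ and $\sigma^\top w\le-\frac h2|\sigma|$.

Polynomial spectral factorization [16] gives $L(\zeta)=W(\zeta)W(-\zeta)^\top$ with a real square polynomial matrix $W$. Its inverse is strictly proper. Let $(A_0,B_0,C_0)$ be a minimal realization of $W^{-1}$, of order $n_0$. By realization theory [17], $\det(\zeta I-A_0)$ is a constant multiple of $\det W(\zeta)$, and the solutions $y$ of $W(\partial)y=w$ are exactly the outputs of this realization.

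Apply this to $y:=W(-\partial)^\top\sigma$, and then apply it to the equation $W(-\partial)^\top\sigma=y$. We obtain unique functions $a,b$ with

$$
\dot a=A_0a+B_0w,\qquad y=C_0a,\qquad\dot b=-A_0^\top b-C_0^\top y,\qquad\sigma=B_0^\top b .
$$

We claim that $|a|+|b|\le C|\xi|$. The construction applies to every solution of (1) with inputs in $\mathcal I$. So we may continue $\xi$ past a given time $t$ with $w=0$, without changing $a,b$ up to time $t$. The right derivatives of $\sigma$ at $t$ are then fixed linear functions of $\xi(t)$. By minimality they determine $a(t)$, and then $b(t)$, linearly. This proves the claim.

In particular, we may assume $|a|,|b|\le1$. The function $H=a^\top b$ satisfies

$$
\dot H=-|y|^2+\sigma^\top w\le-|y|^2-\tfrac h2|\sigma| . \tag{10}
$$

*Step 3: Cheap control.* For $0<\epsilon\le1$, let $P=P_\epsilon\succ0$ be the value matrix of the cost $\int_0^\infty(|y|^2+\epsilon^2|w|^2)\,dt$ for the system $(A_0,B_0,C_0)$. Comparing costs gives $\epsilon^2P_1\preceq P\preceq P_1$. Put

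$$
K=\epsilon^{-1}B_0^\top P,\qquad A_\epsilon=A_0-\epsilon^{-1}B_0K .
$$

Then $A_\epsilon$ is Hurwitz, $\|A_\epsilon\|\le C\epsilon^{-2}$, and the Riccati equation reads

$$
A_\epsilon^\top P+PA_\epsilon=-C_0^\top C_0-K^\top K. \tag{11}
$$

Every eigenvalue $\zeta$ of $A_\epsilon$ is an eigenvalue of the associated Hamiltonian matrix, whose characteristic polynomial is

$$
\det(\zeta I-A_0)\det(\zeta I+A_0^\top)\det\big(I+\epsilon^{-2}L(\zeta)^{-1}\big)=\text{const}\cdot\det\big(L(\zeta)+\epsilon^{-2}I\big).
$$

So $\|L(\zeta)\|\ge\epsilon^{-2}$. With $\kappa=1/(2\deg L)$, this gives $|\zeta|\ge c\epsilon^{-4\kappa}$ for small $\epsilon$.

The matrix $L(i/z)^{-1}$ is holomorphic near $z=0$ and Hermitian for real $z$. By Rellich's theorem [18, Ch. II], its eigenvalues are holomorphic near zero. They are positive for real $z\ne0$, so they have the form $c_jz^{2k_j}(1+O(z))$ with $c_j>0$. None of them can equal $-\epsilon^2$ for small $z$ in a narrow double sector around the real axis. Therefore

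$$
\operatorname{Re}\zeta\le-c|\zeta|\le-c\,\epsilon^{-4\kappa}.
$$

Put $\tau_\epsilon=\epsilon^{2\kappa}$. For small $\epsilon$, the Schur form of $A_\epsilon$ now gives

$$
\|e^{A_\epsilon\tau_\epsilon}\|\le C\epsilon^{-2n_0}\exp(-c\epsilon^{-2\kappa})\le\epsilon^3 . \tag{12}
$$

*Step 4: A pointwise bound on $H$.* By (11), $Pa$ and $b$ solve equations of the same form:

$$
\partial(Pa)=-A_\epsilon^\top Pa-C_0^\top y+\epsilon K^\top w,\qquad\partial b=-A_\epsilon^\top b-C_0^\top y-\epsilon^{-1}K^\top\sigma .
$$

Integrate both backward from $t+\tau_\epsilon$ to $t$ and multiply by $P^{-1/2}$. We have $H=(P^{-1/2}Pa)^\top(P^{-1/2}b)$ and $\|P^{-1/2}\|\le C/\epsilon$. With (12), this yields

$$
|H(t)|^{1/2}\le C\epsilon^2+\int_0^{\tau_\epsilon}\|\Psi(t')\|\,f(t+t')\,dt', \tag{13}
$$

where

$$
f=|y|+\epsilon|w|+\epsilon^{-1}|\sigma|,\qquad\Psi(t')=P^{-1/2}e^{A_\epsilon^\top t'}\begin{bmatrix}C_0^\top&K^\top\end{bmatrix}.
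$$

Equation (11) gives $\int_0^\infty\Psi\Psi^\top=I$. By the Cauchy–Schwarz inequality, $\int_0^{\tau_\epsilon}\|\Psi\|\le\sqrt{n_0}\,\epsilon^\kappa$.

*Step 5: Iteration.* For $0\le\varrho\le h$, put $\mathcal E(\varrho)=H(-\varrho)-H(\varrho)$. This function is nonnegative and nondecreasing.

Suppose that $\mathcal E(\varrho)\le\epsilon^2$. Then (10) gives $\int_{-\varrho}^\varrho f\le C\epsilon/h$. Let $\tau_\epsilon\le\theta\le\varrho/2$, and average (13) over $[\varrho-2\theta,\varrho-\theta]$ and over $[-\varrho+\theta,-\varrho+2\theta]$. Each interval contains a point where $|H|^{1/2}\le C\epsilon^{1+\kappa}/(h\theta)$. Since $H$ is nonincreasing,

$$
\mathcal E(\varrho-2\theta)^{1/2}\le C_1\frac{\epsilon^{1+\kappa}}{h\theta}, \tag{14}
$$

where $C_1\ge1$ is independent of $\epsilon,h,\varrho,\theta$.

Take

$$
\epsilon_j=2^{-j}c_1h^{2/\kappa},\qquad\theta_j=2C_1\epsilon_j^\kappa/h .
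$$

Then $\theta_j\ge\tau_{\epsilon_j}$, and $\sum_j2\theta_j\le h/2$ if $c_1$ is small. With $N=2/\kappa$ and small $c_*$, Step 2 gives $\mathcal E(h)\le\epsilon_0^2$. Induction with (14) yields

$$
\mathcal E\Big(h-\sum_{i<j}2\theta_i\Big)\le\epsilon_j^2\qquad\text{for all }j .
$$

Hence $\mathcal E(h/2)=0$, and (10) gives $\sigma=0$ on $[-h/2,h/2]$. ∎
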